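# On the Capacity Region of Multi-Carrier Ad Hoc Networks with Phase Fading: A Ten-Bit Gap for Any Number of Single-Antenna Links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted sum rate maximization in multi-carrier ad hoc networks is usually studied for Gaussian signals designed one subcarrier at a time. That problem is non-convex, and its optimum can lie far below capacity. In this paper, we optimize over all codes for single-antenna networks with phase fading. The path gains are arbitrary and fixed, while the phases are independent, uniform, and known to all nodes. In the limit of many subcarriers, we determine the entire capacity region to within 10 bits per link per subcarrier. The gap does not depend on the number of links, the topology, or the gains. The approximating region is given by a convex program, and a linear program of polynomial size evaluates its maximum weighted sum rate to any fixed accuracy. We also show that changing two gains by a bounded factor can change the sum capacity of four links by $\sqrt{\log \mathrm{SNR}}$.

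**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless communication; E.4 [Coding and Information Theory]

**General Terms:** Performance, Theory

**Keywords:** Ad Hoc Networks, Multi-Carrier Systems, Capacity Region, Interference Alignment

## 1. INTRODUCTION

How much traffic can $K$ interfering links carry over a wide band? Liu, Hou, Shi, and Sherali [14] approached this question through the maximum weighted sum rate (MWSR) problem. In their formulation, each transmitter selects a Gaussian input on each subcarrier, and interference is treated as noise. Duality separates the subcarriers but leaves a non-convex problem in the $K$ links. Such problems are NP-hard even with one antenna per node [16].

The formulation also leaves open how much the network could carry with better codes. Coding across subcarriers can give every link half of its interference-free rate [17]. For two links with constant gains, the capacity region is known to within one bit [6]. For three or more links, the constant-gap results that we know of require a special topology, symmetry, or a restricted range of gains.

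Three obstacles stand in the way of a general result:

- **Unrelated Gains:** Interference should add up in a structured way at every receiver. However, each signal reaches different receivers with unrelated real gains.
- **Many Power Layers:** Good signals may alternate between used and unused power levels, and the number of alternations can grow with the signal-to-noise ratio (SNR). A scheme that loses a fraction of a bit per layer may therefore have an unbounded gap.
- **Many Interferers:** Replacing a sum of interfering powers by its largest term introduces an error of up to $\log K$ in every layer.

We overcome these obstacles in the phase-fading model studied by Jafar [10], with arbitrary fixed path gains. This model has one antenna per node and constant channel magnitudes. Our results do not cover the Rayleigh MIMO channels of [14].

### 1.1 Summary of Main Results

The following results hold for phase fading with global channel knowledge, as the number of subcarriers tends to infinity.

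- We give a convex outer bound on the capacity region and show that every point of it is achievable after subtracting less than 10 bits from each rate (Theorem 1). This holds for all $K$ and all gains.
- We approximate the maximum weighted sum rate of the outer bound by a linear program of polynomial size (Theorem 3). Thus MWSR over all codes can be evaluated efficiently to within 10 bits per unit weight.
- We exhibit four-link networks whose gains differ by a bounded factor and whose sum capacities differ by $\sqrt{\log\mathrm{SNR}}$ nats (Theorem 4). Hence no formula that is Lipschitz in the decibel gains can attain a constant gap.

### 1.2 Paper Organization

Section 2 gives the model and the main theorem. Section 3 proves the outer bound. Section 4 constructs the codes, and Section 5 matches them to the outer bound. Section 6 treats computation and sensitivity to the gains. Section 7 discusses earlier work, and Section 8 concludes.

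## 2. NETWORK MODEL AND PROBLEM FORMULATION

Logarithms are natural, and $x^+=\max\{x,0\}$. We write $h$ for differential entropy and $H$ for discrete entropy. The letter $Z$, with any decoration, denotes an independent standard complex Gaussian vector of the appropriate dimension. For $E\subset(0,\infty)$, let $\mu(E)=\int_E dt/t$. We set $\sup\emptyset=0$.

There are $K$ links and $M$ subcarriers. On subcarrier $m$, receiver $k$ observes

$$Y_k^{(m)}=\sum_{j=1}^K\sqrt{\rho_{jk}}\,e^{\mathrm i\theta_{jk}^{(m)}}X_j^{(m)}+Z_k^{(m)}.\tag{1}$$

The gains $\rho_{jk}\ge0$ are fixed, with $\rho_{kk}>0$. The phases are i.i.d. uniform on $[0,2\pi)$ and known to all nodes. Let $\mathcal N_k=\{j\ne k:\rho_{jk}>0\}$ be the set of interferers of link $k$.

Each transmitter maps its own independent message, together with the phases, to a vector $X_j\in\mathbb C^M$ with $\mathbb E\|X_j\|^2\le M$. The *capacity region* $\mathcal C$ is the closure of the set of rate vectors, in nats per subcarrier, that are achievable with vanishing error probability as $M\to\infty$. For weights $w_k\ge0$, we consider

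$$\textbf{MWSR:}\quad\text{Maximize }\sum_kw_kR_k\quad\text{subject to }R\in\mathcal C.$$

Our description of $\mathcal C$ assigns one function of one variable to each link.

*Definition 1.* A *profile* is a tuple $f=(f_1,\dots,f_K)$ of nondecreasing functions on $[0,\infty)$ with $0\le f_j(s)\le s/(1+s)$. For a profile $f$, let

$$g_k(t)=\sup\Big\{\sum_{j\in\mathcal N_k}\rho_{jk}f_j(s_j):\ s_j\ge0,\ \sum_{j\in\mathcal N_k}\rho_{jk}s_j\le t\Big\},\tag{2}$$

$$\Phi_k(f)=\inf_{y\ge1}\Big\{\log y-\int_1^y\frac{g_k(t)}{t^2}\,dt+\int_{y/\rho_{kk}}^\infty\frac{f_k(s)}{s^2}\,ds\Big\}.\tag{3}$$

Let $\mathcal P$ be the closure of the set of vectors $R$ for which some profile satisfies $0\le R_k\le\Phi_k(f)$ for all $k$.

The value $f_j(s)$ represents the error in estimating the signal of link $j$ through noise of power $s$. The function $g_k$ is the perturbation function of a noise allocation problem, and $0\le g_k(t)\le t$. Since $g_k(t)$ is a supremum of linear functions of $f$, each $\Phi_k$ is concave. Therefore $\mathcal P$ is convex.

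**THEOREM 1.** *Let $\Delta=2+\log120$ nats, which is less than 10 bits. For every $K$ and all gains in model (1), we have $\mathcal C\subseteq\mathcal P$. Conversely, if $R\in\mathcal P$, then*

$$\big((R_1-\Delta)^+,\dots,(R_K-\Delta)^+\big)\in\mathcal C.$$

## 3. THE OUTER BOUND

For a random vector $A$ with finite second moment, let $\mathrm{mmse}(A,t)$ be the least total mean-square error in estimating $A$ from $A+\sqrt tZ$ and the phases $\theta$. We use the identity of Guo, Shamai, and Verdú [9]:

$$I(A;A+\sqrt sZ\mid\theta)=\int_s^\infty\mathrm{mmse}(A,t)\,\frac{dt}{t^2}.\tag{4}$$

**LEMMA 1.** $\mathcal C\subseteq\mathcal P$.

PROOF. Given a code, set $f_j(s)=\mathrm{mmse}(X_j,s)/M$. This function is nondecreasing, and linear estimation gives $f_j(s)\le s/(1+s)$.

Let $S$ be the total interference at receiver $k$, and suppose that $\sum_{j\in\mathcal N_k}\rho_{jk}s_j\le t$. An estimator that sees every $X_j+\sqrt{s_j}Z_j$ can simulate $S+\sqrt tZ$. Given these observations and $\theta$, the inputs remain independent, so their estimation errors add. Hence

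$$\mathrm{mmse}(S,t)\ge Mg_k(t).\tag{5}$$

Fix $y\ge1$. Adding noise of power $y-1$ to $Y_k$ cannot decrease its entropy. Revealing $S$ cannot decrease the information about $X_k$. Therefore

$$I(X_k;Y_k\mid\theta)\le h(S+\sqrt yZ\mid\theta)-h(S+Z\mid\theta)+I(X_k;\sqrt{\rho_{kk}}X_k+\sqrt yZ\mid\theta).$$

By (4) and (5), the right side is at most $M$ times the expression in braces in (3). Fano's inequality completes the proof. □

## 4. A CODING SCHEME

In this section, we turn an assignment of power levels into a code. Section 4.1 constructs layered signals, and Section 4.2 shows how to decode them. Section 4.3 aligns them at all receivers at once. The total loss is independent of the number of layers.

*Definition 2.* A *level set* is a finite, possibly empty, union of bounded intervals $[l,u)\subset(0,\infty)$ in which every connected component satisfies $u\ge2l$. A *level schedule* is a random tuple $(E_1,\dots,E_K)$ of level sets contained in $(0,1)$, with finitely many outcomes. The *clear set* of a family of level sets $(E'_j)$ is

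$$C=\Big\{t:\ t>1+\sum_j\sup\big(E'_j\cap(0,t]\big)\Big\}.\tag{6}$$

We write $C_k$ for the clear set of $(\rho_{jk}E_j)_{j\in\mathcal N_k}$.

Thus a level is clear if no interferer occupies it and it exceeds the noise plus the interfering power below it.

**THEOREM 2.** *For every level schedule, $\mathcal C$ contains the vector with entries*

$$R_k=\Big(\inf_{y\ge1}\mathbb E\Big[\mu\big(C_k\cap[1,y]\big)+\mu\big(E_k\cap[y/\rho_{kk},\infty)\big)\Big]-2-\log3\Big)^+.\tag{7}$$

### 4.1 Layered Lattice Inputs

For a lattice $\Lambda\subset\mathbb C^n$, the entropy $h(V\bmod\Lambda)$ is taken on the torus $\mathbb C^n/\Lambda$. It is at most $\log\mathrm{vol}\,\Lambda$, where $\mathrm{vol}$ denotes covolume. For $\Lambda'\subseteq\Lambda$, including $\Lambda'=\{0\}$, the chain rule gives

$$h(V\bmod\Lambda')-h(V\bmod\Lambda)=H(V\bmod\Lambda'\mid V\bmod\Lambda).\tag{8}$$

The next lemma is a form of Loeliger's averaging argument [15].

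**LEMMA 2.** *Let $\mathcal T\subset(0,\infty)$ be finite. There are lattices $\Lambda_t\subset\mathbb C^n$, $t\in\mathcal T$, with $\Lambda_{t'}\subseteq\Lambda_t$ for $t'>t$, such that for each fixed $s>0$, as $n\to\infty$,*

$$\log\mathrm{vol}\,\Lambda_t=n\log(\pi et)+o(n),$$

$$h(\sqrt sZ\bmod\Lambda_t)=n\log\big(\pi e\min\{s,t\}\big)+o(n).$$

PROOF. Fix $\epsilon>0$, a sufficiently small constant $\gamma>0$, and a prime $p\in[n,2n]$. Draw $a_1,a_2,\dots$ independently and uniformly from $\mathbb F_p^{2n}$. Set

$$\Lambda_t=\{\gamma x:\ x\in\mathbb Z^{2n},\ \langle a_i,x\rangle\equiv0\bmod p\text{ for }i\le\kappa_t\},$$

where $\kappa_t$ is the least integer with $p^{\kappa_t}\ge(\pi e^{1+2\epsilon}t/\gamma^2)^n$. These lattices are nested, and $\mathrm{vol}\,\Lambda_t\le p(\pi e^{1+2\epsilon}t)^n$.

With probability tending to one, $W=\sqrt tZ$ lies in the ball of squared radius $nte^{\epsilon/2}$. By a volume comparison, this ball contains at most $(\pi e^{1+\epsilon}t/\gamma^2)^n$ points of $W+\gamma\mathbb Z^{2n}$. Its diameter is less than $\gamma p$ for large $n$. So each such point other than $W$ belongs to $W+\Lambda_t$ with probability $p^{-\kappa_t}$.

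We can therefore fix lattices for which $W$ is the unique shortest vector of its coset with probability $1-o(1)$, for every $t\in\mathcal T$. Since Voronoi cells are convex, the same holds for $W=\sqrt sZ$ with $s\le t$.

Let $\widehat W$ be a shortest vector of the coset. Then $\|W-\widehat W\|\le2\|W\|$, so Cauchy–Schwarz gives $\mathbb E\|W-\widehat W\|^2=o(n)$. A random vector in $\gamma\mathbb Z^{2n}$ with second moment $o(n)$ has entropy $o(n)$. Now (8) proves the entropy formula for $s\le t$.

For $s>t$, the entropy lies between its value at $s=t$ and $\log\mathrm{vol}\,\Lambda_t$. Letting $\epsilon\to0$ slowly proves both formulas. □

We always take $\mathcal T$ to contain the finitely many indices that an argument uses.

Let $E$ be a level set with components $[l_1,u_1),\dots,[l_\beta,u_\beta)$ in increasing order. Put $W_0=0$, and let $W_b=\sqrt{u_b}Z_b\in\mathbb C^n$ be independent. The *layered input* for $E$ is $X=W_\beta$, together with the public variable

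$$D=(D_1,\dots,D_\beta),\qquad D_b=(W_b-W_{b-1})\bmod\Lambda_{l_b}.$$

The vector $X$ is Gaussian. Its lattice structure appears only after conditioning on $D$.

**LEMMA 3.** *For a layered input and any fixed $s>0$,*

$$I(X;X+\sqrt sZ\mid D)\ge n\mu\big(E\cap[s,\infty)\big)-n\log3-o(n).$$

PROOF. Let $i$ be the first index with $u_i>s$. If there is none, the claim is trivial. For $Y=X+\sqrt sZ$,

$$I(X;Y\mid D)=I(X;Y)-I(D;Y)\ge n\log(u_\beta/s)-I(D;Y).$$

For $b>i$, the entropy of $D_b$ is at most $\log\mathrm{vol}\,\Lambda_{l_b}$. Given $W_b,\dots,W_\beta$ and $Z$, it is $n\log(\pi eu_{b-1})+o(n)$. The chain rule, applied from $b=\beta$ downward, gives

$$I(D_{>i};Y)\le n\sum_{b>i}\log(l_b/u_{b-1})+o(n).$$

Both $Y$ and $D_{>i}$ are functions of $O=(W_b+\sqrt sZ)_{b\ge i}$. Given $O$, the vector $W_i$ is Gaussian with variance

$$\Big(\frac1s+\sum_{b\ge i}\frac1{u_b}\Big)^{-1}\ge\frac s3$$

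per coordinate, because $u_{b+1}\ge2u_b$. Also, $D_{\le i}$ is a function of $W_i\bmod\Lambda_{l_i}$ and $W_{<i}$, and $W_{<i}$ is independent of $(W_i,O)$. By Lemma 2,

$$I(D_{\le i};Y\mid D_{>i})\le I(W_i\bmod\Lambda_{l_i};O)\le n\big(\log(3l_i/s)\big)^++o(n).$$

The claim follows from the identity

$$\mu\big(E\cap[s,\infty)\big)=\log\frac{u_\beta}s-\sum_{b>i}\log\frac{l_b}{u_{b-1}}-\Big(\log\frac{l_i}s\Big)^+.\qquad\square$$

**LEMMA 4.** *Let $S$ be a sum of independent layered inputs built on the same lattice family. Let $D$ collect their public variables, and let $C$ be the clear set of their level sets. For any fixed $y\ge1$,*

$$h(S+\sqrt yZ\mid D)-h(S+Z\mid D)\ge n\mu\big(C\cap[1,y]\big)-o(n).$$

PROOF. Put $V=S+Z$ and $V'=V+\sqrt{y-1}Z'$. The left side equals $I(Z';V'\mid D)$. By data processing, it is at least

$$h(V'\bmod\Lambda_y\mid D)-h(V\bmod\Lambda_y\mid D).\tag{9}$$

Conditioning further on $S$ shows that the first term is at least $n\log(\pi ey)-o(n)$.

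To bound the second term, follow $h(V\bmod\Lambda_t\mid D)$ as $t$ increases from $1$ to $y$. Its initial value is at most $n\log(\pi e)+o(n)$. By (8), its increase over any interval $(t_1,t_2)$ is at most the logarithm of the lattice index, namely $n\log(t_2/t_1)+o(n)$.

Now let $(t_1,t_2)$ be one of the finitely many components of $C\cap(1,y)$. No level set meets this interval, so the sum in (6) is constant on it. For each input, take the Gaussian vector $W_b$ of its last component below the interval, or zero if there is none. Let $V^*$ be $Z$ plus the sum of these vectors. By (6), $V^*$ is Gaussian with variance at most $t_1$ per coordinate.

Every later component has $l_b\ge t_2$, so $\Lambda_{l_b}\subseteq\Lambda_{t_2}$. Hence $D$ determines $(V-V^*)\bmod\Lambda_{t_2}$. The increase over $(t_1,t_2)$ is then at most $H(V^*\mid V^*\bmod\Lambda_{t_1})=o(n)$.

Thus the second term of (9) is at most $n\log(\pi e)+n\mu([1,y]\setminus C)+o(n)$. □

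### 4.2 Decoding After a Random Rotation

We first record a continuity estimate that is uniform in the dimension. See [20] for related bounds.

**LEMMA 5.** *Let $A,A'\in\mathbb C^d$ have finite second moments, with $\mathbb E\|A-A'\|^2\le\delta^2d$ and $0<\delta<1$. For any side information $D$,*

$$|h(A+Z\mid D)-h(A'+Z\mid D)|\le d\big(\delta-\log(1-\delta)\big).$$

PROOF. Splitting the noise into two independent parts gives

$$I(A';A'+Z\mid D)\le I(A;A+\sqrt{1-\delta}Z_1\mid D)+I(A'-A;A'-A+\sqrt\delta Z_2\mid D).$$

The first term is at most $I(A;A+Z\mid D)-d\log(1-\delta)$. The second is at most $d\delta$. Exchanging $A$ and $A'$ gives the other direction. □

The next lemma shows that the entropy bound used in Lemma 1 is nearly attained when the signal is randomly rotated relative to the interference.

**LEMMA 6.** *Let $X,S\in\mathbb C^n$ have finite second moments and be independent given $D$. Put*

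$$b(y)=I(X;X+\sqrt yZ\mid D)+h(S+\sqrt yZ\mid D)-h(S+Z\mid D).$$

*Let $(\mathbf X,\mathbf S,\mathbf D)$ consist of $B$ independent copies of $(X,S,D)$, and let $\mathbf U$ be an independent Haar unitary matrix of order $nB$. Then*

$$\liminf_{B\to\infty}\frac1B\,I(\mathbf X;\mathbf{UX}+\mathbf S+Z\mid\mathbf U,\mathbf D)\ge\inf_{y\ge1}b(y)-2n.$$

PROOF. By truncation and Lemma 5, we may assume that $X$ is bounded. Put $d=nB$ and $\mathbf V=\mathbf S+Z$. Let $\nu_y$ be the density of $\mathbf S+\sqrt yZ$ given $\mathbf D$. Let $\mathbb E'$ denote the average over a copy $\mathbf X'$ of $\mathbf X$, drawn independently given $\mathbf D$. By Jensen's inequality in $\mathbf U$, the mutual information is at least

$$-Bh(S+Z\mid D)-\mathbb E\log\mathbb E'\mathbb E_{\mathbf U}\,\nu_1\big(\mathbf V+\mathbf U(\mathbf X-\mathbf X')\big).\tag{10}$$

Fix $\epsilon>0$, put $y_i=1+(i+1)\epsilon$, and let $\omega_y$ be the density of $\sqrt yZ$. For fixed $i\ge1$ and large $d$, we claim that $(i-1)\epsilon\le\|x\|^2/d\le i\epsilon$ implies

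$$\mathbb E_{\mathbf U}\,\omega_1(z+\mathbf Ux)\le2e^{3\epsilon d}\omega_{y_i}(z)\quad\text{for all }z.\tag{11}$$

Indeed, the quantity

$$e^{\|x\|^2}\mathbb E_{\mathbf U}\,\omega_1(z+\mathbf Ux)=\omega_1(z)\,\mathbb E_{\mathbf U}\cosh\big(2\,\mathrm{Re}\langle z,\mathbf Ux\rangle\big)$$

is nondecreasing in $\|x\|$. Also, $\omega_{y_i}(z)=\mathbb E\,\omega_1(z+W)$ for the isotropic vector $W=\sqrt{(i+1)\epsilon}\,Z$. With probability at least $1/2$, we have $i\epsilon\le\|W\|^2/d\le(i+2)\epsilon$. This proves (11).

In the same range of $x$, we have $1\le\exp(d-\|x\|^2/y_i)$. The argument of the logarithm in (10) is therefore at most

$$2e^{(1+3\epsilon)d}\sum_i\nu_{y_i}(\mathbf V)\,\mathbb E'e^{-\|\mathbf X-\mathbf X'\|^2/y_i}.\tag{12}$$

Since $X$ is bounded, the number of terms does not depend on $B$. The logarithm of each term is a sum of $B$ i.i.d. integrable variables.

To bound their mean, let $\nu$ be any mixture of Gaussian densities of variance $y$ on $\mathbb C^n$. The function $\log\nu(z)+\|z\|^2/y$ is convex. Hence

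$$\mathbb E\log\nu(A)\le\mathbb E\log\nu(A+\sqrt tZ)+n\qquad(0\le t\le y).$$

Apply this, given $D$, with $(A,t)=(S+Z,y-1)$ and with $(A,t)=(X,y)$. We obtain

$$\tfrac1B\,\mathbb E\log\nu_y(\mathbf V)\le n-h(S+\sqrt yZ\mid D),$$

$$\tfrac1B\,\mathbb E\log\mathbb E'e^{-\|\mathbf X-\mathbf X'\|^2/y}\le-I(X;X+\sqrt yZ\mid D).$$

By the law of large numbers in $L^1$, the expected logarithm of the sum in (12), divided by $B$, tends to the largest of the means. So (10) is at least $B\,[\min_ib(y_i)-(2+3\epsilon)n]-o(B)$. Let $\epsilon\to0$. □

### 4.3 Alignment Across Subcarriers

PROOF OF THEOREM 2. *Step 1: Turning phases into shifts.* Receiver $k$ multiplies its output on subcarrier $m$ by $(-1)^me^{-\mathrm i\theta_{kk}^{(m)}}$. The direct coefficient becomes $(-1)^m\sqrt{\rho_{kk}}$, and the cross phases remain i.i.d. uniform.

Let $\mathcal E=\{(j,k):j\in\mathcal N_k\}$, and round the cross phases down to multiples of $2\pi/Q$. The rounded phases and the parity of $m$ give each subcarrier a type in $\mathbb Z_Q^{\mathcal E}\times\mathbb Z_2$. With probability tending to one, all but $o(M)$ subcarriers can be arranged in groups that contain each type once.

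For now, ignore the rounding error. Every node applies the unitary Fourier transform of $\mathbb Z_Q^{\mathcal E}\times\mathbb Z_2$ within each group. Multiplication by a character becomes a shift, and the channel becomes

$$Y_k[x,c]=\sqrt{\rho_{kk}}\,X_k[x,1-c]+\sum_{j\in\mathcal N_k}\sqrt{\rho_{jk}}\,X_j[x-e_{jk},c]+Z_k[x,c].\tag{13}$$

Here $x\in\{0,\dots,Q-1\}^{\mathcal E}$, $c\in\{0,1\}$, and $e_{jk}$ is a unit vector. Call $x$ *interior* if none of its coordinates is zero.

*Step 2: Aligning the lattices.* Define

$$\Gamma(x)=\prod_{(j,k)\in\mathcal E}\rho_{jk}^{\,x_{jk}},\qquad\Lambda_t^x=\sqrt{\Gamma(x)}\,\Lambda_{t/\Gamma(x)}.$$

Each family $\Lambda^x$ has the properties in Lemma 2. For interior $x$,

$$\sqrt{\rho_{jk}}\,\Lambda_t^{x-e_{jk}}=\Lambda^x_{\rho_{jk}t}.\tag{14}$$

Take $n$ groups and draw one outcome of the level schedule. Let the vectors $X_j[x,c]$ be independent layered inputs for $E_j$ on the family $\Lambda^x$. Each has power at most one per coordinate. Let $D$ collect the outcome and all public variables. The inputs are independent given $D$.

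By (14), the interference at an interior position of receiver $k$ is a sum of layered inputs on a single family, with level sets $\rho_{jk}E_j$. So Lemmas 3 and 4 apply to the signal and the interference in (13). For each fixed $y$, they show that $b(y)/n$ is at least the expectation in (7), minus $\log3+o(1)$.

The first term of $b(y)$ is nonnegative and nonincreasing in $y$, and the remaining difference is nondecreasing. Also, the second measure in (7) vanishes for $y\ge\rho_{kk}$. A fine finite grid of values of $y$ therefore gives the same bound between the two infima, up to an arbitrarily small error.

*Step 3: Rotating and coding.* Concatenate $B$ independent copies of this construction. Multiply every input with $c=1$ by one common Haar matrix $\mathbf U$. In (13), the signal and the interference have opposite values of $c$. Their relative rotation is thus $\mathbf U$ or $\mathbf U^{-1}$, and Lemma 6 applies at every interior position.

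Given $(\mathbf U,\mathbf D)$, the inputs at different positions are independent. The mutual information of link $k$ is therefore at least the sum of the contributions of its interior positions. These positions form a fraction $(1-1/Q)^{|\mathcal E|}$ of the total.

Restoring the rounding error perturbs the received vectors by $O(Q^{-2})$ in mean square per coordinate. By Lemma 5, the effect on information per coordinate vanishes as $Q\to\infty$, uniformly in $n$ and $B$.

The rounding errors are i.i.d. and independent of the types, so successive sets of $nB$ groups form a memoryless interference channel. On such a channel, inputs that are independent given a time-sharing variable $T$ achieve the rates $I(X_k;Y_k\mid T)$ by random coding [4]. Take $T=(\mathbf U,\mathbf D)$, and include the phases in the outputs. Choosing $Q$, then $n$, then $B$ sufficiently large proves (7). □

## 5. FROM PROFILES TO LEVEL SCHEDULES

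A natural schedule lets link $j$ use the levels where $f_j(s)/s$ exceeds a common random threshold. These sets may have very short components. Deleting or enlarging each short component would cause a loss proportional to their number. Section 5.1 removes them by a random operation that preserves expected length, and Section 5.2 completes the proof of Theorem 1.

### 5.1 Removing Short Components

We work on the logarithmic axis $v=\log t$, where $\mu$ becomes ordinary length $|\cdot|$. Let $\eta=(\log2)/r$ for a positive integer $r$. A *grid set* is a finite union of cells $[i\eta,(i+1)\eta)$.

We say that $F$ *covers* $(A_j)$ at receiver $k$ if

$$\log\sum_{j\in J}\rho_{jk}e^{v_j}\in F\quad\text{whenever }\emptyset\ne J\subseteq\mathcal N_k\text{ and }v_j\in A_j\text{ for }j\in J.\tag{15}$$

**LEMMA 7.** *There is a random map $\Psi$ from grid sets to grid sets, with countably many outcomes, such that:*

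*(a) Every component of $\Psi A$ has length at least $\log2$. If $A\subset(-\infty,z)$, then $\Psi A\subset(-\infty,z)$.*

*(b) If $F$ covers $(A_j)$ at a receiver, then $\Psi F$ covers $(\Psi A_j)$ at that receiver.*

*(c) For every $z\in\eta\mathbb Z$,*

$$0\le|A\cap[z,\infty)|-\mathbb E|\Psi A\cap[z,\infty)|\le\tfrac12\log2.$$

PROOF. Define two operations:

$$\mathsf{grow}(A)=\{v:[v,v+\eta]\cap A\ne\emptyset\},\qquad\mathsf{shrink}(A)=\{v:[v-\eta,v]\subseteq A\}.$$

They move every left endpoint down or up by $\eta$, respectively. Both preserve inclusion, and neither increases the number of components.

Both also preserve (15) when applied to all sets at once. For $\mathsf{grow}$, raising each $v_j$ by an amount in $[0,\eta]$ raises the logarithm in (15) by an amount in $[0,\eta]$. For $\mathsf{shrink}$, lowering all $v_j$ by the same amount lowers the logarithm by that amount.

Run a simple symmetric random walk from zero. Apply $\mathsf{shrink}$ at each upward step and $\mathsf{grow}$ at each downward step. Stop at the first time $\tau$ at which the walk is $r$ steps below its running maximum. Let $\Psi$ be the resulting composition. Then (b) and the second part of (a) hold.

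By induction, whenever the walk is $i$ steps below its maximum, every component has length at least $(i+1)\eta$. This proves the first part of (a).

If $A$ has $c$ components, the two operations change its length by exactly $+c\eta$ and $-c\eta$. The length is therefore a martingale with bounded increments. Since $\mathbb E\tau<\infty$, optional stopping gives

$$\mathbb E|\Psi A|=|A|.\tag{16}$$

The set $\Psi(A\cap(-\infty,z))$ lies in $\Psi A\cap(-\infty,z)$. Applying (16) to $A\cap(-\infty,z)$ and to $A$ proves the left inequality in (c).

Let $G$ be the maximum of the walk up to time $\tau$. The set $\Psi(A\cap[z,\infty))$ lies in $\Psi A\cap[z+\eta(G-r),\infty)$. So the difference in (c) is at most $\eta\,\mathbb E(r-G)^+$. The gambler's ruin formula gives $\Pr(G\ge i)=(r/(r+1))^i$. Hence $\mathbb EG=r$ and

$$\mathbb E(r-G)^+=\mathbb E(G-r)^+=r\Big(\frac r{r+1}\Big)^r\le\frac r2.\qquad\square$$

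Once all components are long, almost every uncovered level is clear. We state this on the original power axis.

**LEMMA 8.** *Let $(E'_j)$ be level sets with clear set $C$. Let $F$ be a level set that contains every nonempty sum formed by taking at most one element from each $E'_j$. Then*

$$\mu\big([1,\infty)\setminus(F\cup C)\big)\le\log10.$$

PROOF. Let $t>1$ lie outside the closure $\overline F$. Each nonzero $u_j=\sup(E'_j\cap(0,t])$ is a right endpoint smaller than $t$, so $[u_j/2,u_j)\subseteq E'_j$. List these numbers in decreasing order, and let $P_i$ be their partial sums. Then $[P_i/2,P_i]\subseteq\overline F$ and $P_{i+1}\le2P_i$.

We have $P_1<t$. If $P_i<t$, then $P_{i+1}/2<t$, and $t\notin\overline F$ forces $P_{i+1}<t$. Thus $\sum_ju_j$ is a point of $\overline F\cup\{0\}$ below $t$.

If $t$ is not clear, it follows that $t\in(u,u+1]$ for some right endpoint $u$ of $F$. Endpoints below $1$ contribute measure at most $\log2$ in total. Successive right endpoints at least double, so the others contribute at most $\sum_{i\ge0}\log(1+2^{-i})<\log5$. □

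### 5.2 Proof of Theorem 1

By Lemma 1, only achievability remains. Fix a profile $f$, and put

$$\phi_j(v)=e^{-v}f_j(e^v),\qquad\psi_k(v)=e^{-v}g_k(e^v).$$

Both functions take values in $[0,1]$. Choose $L>0$ with $L\ge\log\rho_{kk}$ for all $k$.

Draw a threshold $a$ uniformly from $(0,1)$. Let $A_j$ be the union of the cells in $[-L-1,0)$ on which $\phi_j>a$ throughout. Let $F_k$ be the smallest grid set that covers $(A_j)$ at receiver $k$. By (2), every point of the form (15) satisfies $\psi_k>a$. Since $f_j$ and $g_k$ are nondecreasing,

$$\Pr(v\in A_j)\ge e^{-2\eta}\phi_j(v-\eta)\quad\text{for }-L\le v<0,$$

$$\Pr(v\in F_k)\le e^{2\eta}\psi_k(v+\eta)\quad\text{for all }v.$$

All these sets lie in a bounded interval that does not depend on $\eta$. Moreover, $\int_0^\infty\phi_j\le\log2$.

Apply one independent copy of $\Psi$ to all the sets. By Lemma 7(c), uniformly in $z$,

$$\mathbb E|\Psi A_k\cap[z,\infty)|\ge\int_z^\infty\phi_k-\tfrac32\log2-O(\eta)\qquad(z\ge-L),\tag{17}$$

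$$\mathbb E|\Psi F_k\cap[0,z)|\le\int_0^z\psi_k+\tfrac12\log2+O(\eta)\qquad(z\ge0).\tag{18}$$

By Lemma 7(a), the sets $E_j=\exp(\Psi A_j)$ are level sets in $(0,1)$. By Lemma 7(a) and (b), we may apply Lemma 8 at receiver $k$ with $F=\exp(\Psi F_k)$. Together with (18), this gives

$$\mathbb E\,\mu\big(C_k\cap[1,y]\big)\ge\log y-\int_1^y\frac{g_k(t)}{t^2}\,dt-\tfrac12\log2-\log10-O(\eta).$$

Add (17) with $z=\log(y/\rho_{kk})$. The infimum in (7) is then at least $\Phi_k(f)-\log40-O(\eta)$.

To obtain finitely many outcomes, replace all the sets by empty sets on an event of arbitrarily small probability. This cannot shrink a clear set. It reduces the left side of (17) by at most $L$ times that probability.

Now apply Theorem 2 and let $\eta\to0$. Since $\mathcal C$ is closed, it contains the vector with entries $(\Phi_k(f)-2-\log120)^+$, and every smaller nonnegative vector. □

## 6. COMPUTATION AND SENSITIVITY

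### 6.1 A Linear Program for MWSR

**THEOREM 3.** *Let $\bar\rho=\max\{2,\rho_{11},\dots,\rho_{KK}\}$ and $0<\epsilon<1$. There is an explicit linear program, with a number of variables and constraints polynomial in $K$, $\log\bar\rho$, and $1/\epsilon$, whose value is within $\epsilon\sum_kw_k$ of $\max_{R\in\mathcal P}\sum_kw_kR_k$. Its value is therefore within $(\Delta+\epsilon)\sum_kw_k$ of the optimum of MWSR.*

PROOF. Let $0<\delta<1$, $\lambda=1+\delta/K$, and $s_0=\delta/(K\bar\rho)$. Use the grid $0,s_0,s_0\lambda,s_0\lambda^2,\dots$, ending at the first point above $10\bar\rho/\delta$. Let $\lfloor t\rfloor$ denote the largest grid point not exceeding $t$.

For grid points $s$ and $t$, introduce variables $f_j(s)\in[0,s/(1+s)]$ and $g_{k,j}(t)\in[0,t]$, nondecreasing in their arguments, with $g_{k,0}=0$. For grid points $t,t',s$, impose

$$g_{k,j}(t)\ge g_{k,j-1}(t')+\rho_{jk}f_j(s)\quad\text{whenever }t'+\rho_{jk}s\le t,\tag{19}$$

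where $\rho_{kk}$ is read as zero. For every power $y$ of $\lambda$ in $[1,\bar\rho/\delta]$, bound $R_k$ by the expression in braces in (3), using $g_{k,K}(\lfloor t\rfloor)$ and $f_k(\lfloor s\rfloor)$ in the integrals. Maximize $\sum_kw_kR_k$.

Given a profile, let $g_{k,j}$ be the supremum (2) restricted to interferers of index at most $j$. These values satisfy (19). Rounding down decreases the interference integral, and it decreases the signal integral by only $O(\delta\log\bar\rho)$.

Conversely, a feasible point defines the profile $s\mapsto f_j(\lfloor s\rfloor)$. Take an allocation in (2), which we may assume to lie on the grid, and round its successive partial sums up to the grid. For $1\le t\le\bar\rho/\delta$, the last sum is at most $\lambda^K(t+Ks_0)\le e^{2\delta}t$. By (19),

$$g_k(t)\le g_{k,K}(\lfloor e^{2\delta}t\rfloor).$$

So the true interference integral exceeds the one in the program by $O(\delta\log(\bar\rho/\delta))$ at most. The expression in (3) is 1-Lipschitz in $\log y$, and it can decrease by at most $\delta$ beyond $y=\bar\rho/\delta$. Hence $\Phi_k\ge R_k-O(\delta\log(\bar\rho/\delta))$. Taking $\delta$ to be a small constant multiple of $\epsilon/\log(\bar\rho/\epsilon)$ completes the proof. □

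### 6.2 Sensitivity to the Gains

The two-link bounds of [6] change by a bounded amount when the gains change by bounded factors. No constant-gap formula for four links can have this property.

**THEOREM 4.** *For arbitrarily large $L$, there are two four-link networks of the form (1), with all direct gains equal to $e^L$, whose gains differ by a factor of at most $e^4$ and whose sum capacities differ by at least $\sqrt L$.*

PROOF. Let the only nonzero cross gains be

$$\rho_{13}=\rho_{23}=e^L,\qquad\rho_{14}=e^{L+d},\qquad\rho_{24}=e^{L-d}.$$

Let $q$ be even and $L=4q^2$. We compare $d=L/q$ with $d=L/(q+1)$. These values differ by less than $4$.

First let $d=L/q$. For a profile $f$, set $\chi(z)=\min_{j=1,2}e^zf_j(e^{-z})$ on $[0,L]$, and $\chi=0$ elsewhere. In (3), take $y=1$ for links 1 and 2, and $y=e^L$ for links 3 and 4. Using $g_k(t)\ge\rho_{jk}f_j(t/\rho_{jk})$, we get

$$\sum_k\Phi_k(f)\le2L+4\log2+\int_0^L\chi(z)\,dz-\int_0^L\max\{\chi(z+d),\chi(z-d)\}\,dz.$$

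Cut $[0,L]$ into $q$ pieces of length $d$. Bound the maximum from below by $\chi(z+d)$ on the odd-numbered pieces and by $\chi(z-d)$ on the others. Since $q$ is even, the second integral is at least the first. The sum capacity is thus at most $2L+4\log2$.

Now let $d=L/(q+1)$. Apply Theorem 2 with

$$E_1=E_2=\bigcup_{i=0}^{q/2}\big[e^{-(2i+1)d},e^{-2id}\big),\qquad E_3=E_4=[e^{-L},1).$$

For links 1 and 2, the infimum in (7) is $(L+d)/2$. Cut $[1,e^L)$ into $q+1$ pieces of the form $[t,te^d)$. Of these, $q/2$ are free of interference at receiver 3, and $q/2+1$ are free at receiver 4. In each free piece, all levels above $3t$ are clear. The sum capacity is therefore at least

$$(L+d)+(q+1)(d-\log3)-O(1)=2L+(4-\log3)q-O(1).$$

For large $q$, the two sum capacities differ by more than $2q=\sqrt L$. □

## 7. RELATED WORK

Etkin, Tse, and Wang [6] found the two-link capacity region to within one bit, and Farsani [7] treated two fading links. For more links with constant channels, approximations are known for many-to-one and one-to-many networks [1], for symmetric networks outside an exceptional set of gains [19], and for networks in which treating interference as noise is nearly optimal [8]. Etkin and Ordentlich [5] showed that the degrees of freedom of constant channels are discontinuous in the gains. Theorem 4 shows that a weaker sensitivity survives phase fading.

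Cadambe and Jafar [3] showed that alignment can give each link half a degree of freedom. Nazer *et al.* [17] obtained half the interference-free rate at every SNR by pairing channel states. The index $c$ in (13) is a version of their pairing. Jafar [10] proved that their scheme attains the sum capacity of phase-fading networks in bottleneck states, and is asymptotically optimal in certain large random networks. Jeon, Wang, and Gastpar [11] bounded its gap for identically distributed links. Theorem 1 concerns the whole region and places no condition on the gains.

Several of our tools come from earlier work. Niesen, Nazer, and Whiting [18] combined a Fourier transform over matched phases with monomial scaling to align lattice codes in relay networks. Section 4.3 builds on that idea, and reindexes a chain of lattices to make the alignment lossless. Layered lattice alignment appears in [1], and Gaussian shaping on lattices in [13]. Inequality (5) is the estimation inequality behind the proof of the entropy power inequality in [21]. Identity (4) was applied to two-link interference channels in [2]. Lemma 6 is an entropy analogue of the energy method for random projections [12], and projection theorems were used to study degrees of freedom in [22].

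## 8. CONCLUSION

We determined the capacity region of single-antenna phase-fading ad hoc networks with global channel knowledge to within 10 bits per link, for every number of links and all path gains. The outer bound and the layered lattice scheme both account for the addition of interfering powers at every level, so no loss accumulates over layers or interferers. The resulting weighted sum rate problem is convex and is approximated by a linear program of polynomial size.

The scheme uses a very large number of subcarriers, and we have not optimized the constant. A constant-gap description for Rayleigh fading or general MIMO channels remains open. Theorem 4 indicates one difficulty: even bounded changes in channel magnitudes cannot be absorbed into a constant.
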